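# The Minimax Price of Customization in Multi-Objective Bandits, for Every Class of Hidden Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In a preference-aware multi-objective bandit, $N$ users share $K$ arms. A pull reveals the arm's reward vector and the user's overall rating, while the preference behind the rating stays hidden. Existing guarantees require linear, stationary preferences that are independent of stationary rewards. We remove all of these assumptions and determine the minimax regret, up to logarithmic factors, for **every** nontrivial class of bounded utility functions. Over $T$ rounds it is

$$NT\,\min\{1,\ \varepsilon+\Psi_k(\varepsilon)\},\qquad k=\min\{N,K\},\quad \varepsilon=\sqrt{K/(kT)},$$

where $\Psi_k$ is an explicit width of the class. The upper bound holds with high probability against an adaptive adversary who controls both rewards and preferences. The lower bound holds already for i.i.d. rounds. For linear preferences over $D$ objectives, the rate is $\sqrt{\min\{D,N,K\}(N+K)NT}$, and a polynomial-time algorithm attains it. The algorithm makes users observe arms for one another without changing the distribution of any user's own recommendation.

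## 1 Introduction

In a multi-objective multi-armed bandit (MO-MAB), each arm returns a vector of rewards, and the classical target is the Pareto front (Drugan and Nowé 2013). Cao, Shi, and Shroff (2025) pointed out that this target is too weak when users weigh the objectives differently. Their preference-aware model (PAMO-MAB) asks the learner to find the right arm for each user. For hidden linear preferences they prove a regret bound of order $N\,\mathrm{poly}(D)\sqrt{KT}$, up to logarithms and a burn-in term.

That bound is no smaller than the $N\sqrt{KT}$ obtained by ignoring the reward vectors and running a separate bandit for each user. It also relies on assumptions that often fail. Consider a service that recommends a route to each commuter every morning and later learns its duration, cost and comfort. Routes change from day to day, and so do commuters' priorities. Rain changes both at once. A commuter with a deadline does not value time linearly.

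Cao et al. asked how to design algorithms for different preference structures, and how much preferences add to the regret. We answer both questions for arbitrary preference structures in an arbitrary environment. Our contributions are the following.

- **A characterization for every preference class.** One width $\Psi_k$, which compares the trace of certain matrices with their Frobenius norm, determines the minimax regret (Theorem 2). The two bounds differ by $O(\log^{7/2}(NKT))$, with a constant independent of the class.

- **A way to share exploration among users with unrelated tastes.** We couple the users' random choices so that a user's arm is sometimes a uniform draw from a *panel* of arms, all of which are observed in that round. Every user keeps her own marginal distribution, so no one is forced to explore (Lemma 1).

- **Explicit rates.** The table gives the minimax regret up to logarithmic factors, capped at $NT$. The algorithm for the first row runs in polynomial time.

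| Preference class | Minimax regret |
|---|---|
| Linear | $\sqrt{\min\{D,N,K\}\,(N+K)\,NT}$ |
| Monotone and Lipschitz, $D$ fixed | $\min\{N\sqrt{KT},\ NT^{\frac{D+1}{D+2}}(1+K/N)^{\frac1{D+2}}\}$ |
| All monotone, $D\ge2$ | $N\sqrt{KT}$ |

In particular, with linear preferences and $N\ge K$, the regret per user is $\tilde O(\sqrt{DT})$. The number of arms enters only through logarithms, although every arm may change arbitrarily in every round.

The closest earlier result is Kale's (2014) on bandits with limited expert advice. Appendix A compares the two and credits the ideas we use.

## 2 Problem Formulation

There are $N$ users, $K\ge2$ arms and $T$ rounds. Reward vectors lie in a set $\mathcal Z$, for example $[0,1]^D$. The learner knows a class $\mathcal F$ of utilities $f:\mathcal Z\to[0,1]$. We leave measurability implicit. The reader may take $\mathcal Z$ finite, since no bound depends on its size.

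**Protocol.** Round $t$ has three steps.

1. Knowing the past, the environment secretly chooses a reward vector $r_{i,t}\in\mathcal Z$ for each arm and a utility $f_t^n\in\mathcal F$ for each user.
2. The learner chooses arms $a_t^1,\dots,a_t^N$ simultaneously.
3. For each $n$, the learner sees $r_{a_t^n,t}$ and a rating $g_t^n\in[-1,2]$. Given everything before this step, the rating has mean $f_t^n(r_{a_t^n,t})$.

The range $[-1,2]$ leaves room for rating noise, whose law the environment chooses. Noiseless ratings are allowed.

**Regret.** Each user is compared with her own best arm:

$$R(T)=\sum_{n=1}^N\ \max_{i\in[K]}\ \sum_{t=1}^T\big(f_t^n(r_{i,t})-f_t^n(r_{a_t^n,t})\big).\tag{1}$$

Let $R^*(T)$ be the infimum over learners of the supremum over environments of $\mathbb E R(T)$.

Our upper bound allows a more general benchmark. Let $\Pi$ be a finite set of policies. Before round $t$, each $\pi\in\Pi$ publicly names an arm $\pi_t^n$ for each user. Define $R_\Pi(T)$ as in (1), with each user's maximum taken over $\Pi$.

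**Notation.** Throughout,

$$k=\min\{N,K\},\qquad \varepsilon_T=\sqrt{\frac{K}{kT}},\qquad \Lambda=\lceil\log_2(2NKT)\rceil,\qquad Q=128\Lambda^3 .$$

Note that $NK/k=\max\{N,K\}$. The following normalization is needed only for lower bounds.

**Assumption 1 (Nontrivial class).** Some $f\in\mathcal F$ and $z,z'\in\mathcal Z$ satisfy $f(z)-f(z')\ge1/2$.

## 3 A Lower Bound

A preference class is hard to learn when a utility can favor one reward vector while changing little on the others. The next definition measures this.

**Definition 1 (Width).** A *difference matrix of order $m$* is an $m\times m$ matrix

$$M_{jl}=f_j(z_l)-f_0(z_l),\qquad z_1,\dots,z_m\in\mathcal Z,\quad f_0,f_1,\dots,f_m\in\operatorname{conv}\mathcal F .$$

The *width* of $\mathcal F$ is

$$\Psi_k(\varepsilon)=\sup\Big\{\frac{\operatorname{tr}M}{m}\ :\ M\text{ is a difference matrix of order }m\le k,\ \ \frac{\|M\|_F}{m}\le\varepsilon\Big\}.$$

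Moving each $f_j$ toward $f_0$ shows that $\lambda M$ is a difference matrix for every $\lambda\in[0,1]$. Hence, for all $\varepsilon>0$, $c\ge1$ and difference matrices of order $m\le k$,

$$\frac{\operatorname{tr}M}{m}\le\Psi_k(\varepsilon)\max\Big\{1,\frac{\|M\|_F}{m\varepsilon}\Big\},\qquad \Psi_k(c\varepsilon)\le c\,\Psi_k(\varepsilon).\tag{2}$$

**Proposition 1.** Under Assumption 1,

$$R^*(T)\ge\frac{NT}{144}\,\min\{1,\ \varepsilon_T+\Psi_k(\varepsilon_T)\}.$$

This holds even if the environment must be i.i.d. across rounds.

The proof is in Appendix B. In its main construction, all arms have the same reward distribution. Each user has a hidden arm, and her utility leans toward whatever that arm currently offers. The learner gains information about this arm only in rounds when its reward vector is observed.

## 4 General Case with Hidden Preference

We now match Proposition 1 for every $\mathcal F$.

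### 4.1 Two Challenges

**Reward vectors expire.** One rating says something about other arms only if their current reward vectors are known. Past vectors are useless against an adversary. The learner must rely on other users pulling those arms in the same round.

**Rare explorations must coincide.** Suppose each user explores a group of poor arms with small probability $\alpha$. Under independent randomization, two given users explore together with probability $\alpha^2$, so explorers rarely help one another. Exploration has to be synchronized, even though users have different and overlapping sets of poor arms.

### 4.2 The Algorithm

**Key design I: Synchronized panels.** Let $p^1,\dots,p^N$ be distributions on $[K]$. Call a pair $(n,i)$ *heavy* if $p^n(i)\ge1/(KT)$.

**Lemma 1.** There is a joint law of arms $a^n$ and possibly empty panels $S^n\subseteq[K]$ with the following properties, where $q^n(i)=\mathbb P(S^n\ne\emptyset,\ a^n=i)$.

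- **(a)** $a^n$ has distribution $p^n$.
- **(b)** Every arm of $S^n$ is pulled by some user. Given a nonempty $S^n$, the arm $a^n$ is uniform on $S^n$.
- **(c)** If $i\in S^n$, then $(n,i)$ is heavy. Every heavy pair has $q^n(i)\ge p^n(i)/Q$.
- **(d)** With empty panels contributing zero,
$$\sum_{n}\mathbb E\left[\frac{\mathbf 1\{S^n\neq\emptyset\}}{|S^n|\min_{i\in S^n}p^n(i)}\right]\le\frac{2NK}{k}.$$

Sampling from this law and computing all $q^n(i)$ take $\mathrm{poly}(N,K,\log T)$ arithmetic operations.

Property (d) controls the variance of learning. With singleton panels in every round, its left side could be $NK$. Lemma 1 reduces this to $2\max\{N,K\}$ for any distributions. The construction is in Appendix C.1.

**Key design II: One rating updates a whole panel.** Fix $z_1,\dots,z_m$ with $m\le k$, and a step size $\theta>0$. Suppose $a$ is uniform on $[m]$ and the rating $g$ has conditional mean $f(z_a)$. Write $\ell_j=1-f(z_j)$.

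**Definition 2.** Let $\psi\ge0$ and $d\ge1$. A *$(\psi,d)$-rule* maps $(z_1,\dots,z_m,\theta,a,g)$, possibly at random, to positive multipliers $X_1,\dots,X_m$ such that for every $f\in\mathcal F$ and every rating noise,

$$\mathbb E[1/X_j]\le1+\theta\ell_j\quad\text{for all }j,\tag{3}$$

$$\frac1m\sum_{j=1}^m\big(\mathbb E X_j-1+\theta\ell_j\big)\le\theta\psi+\theta^2d .\tag{4}$$

Inequality (3) says that no arm is penalized too much. Inequality (4) says that this optimism costs little on average. For $\theta>1$ the choice $X_j=1$ satisfies both, so only $\theta\le1$ needs attention.

**Lemma 2.** For every $\mathcal F$ and $\varepsilon>0$, there is a $(\psi,d)$-rule with $\psi=\Psi_k(\varepsilon)$ and $d=1+9\psi^2/\varepsilon^2$.

Its multipliers are scaled square roots of likelihood ratios between least favorable utilities (Appendix C.2).

> **Algorithm 1: Panel-Hedge**
>
> **Input:** a $(\psi,d)$-rule and a learning rate $\eta$. Set $W^n(\pi)=1$ for all $n$ and $\pi\in\Pi$.
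>
> In each round $t$:
>
> 1. For each user, let $p^n(i)$ be the fraction of the weight $W^n$ held by policies with $\pi_t^n=i$.
> 2. Draw $(S^n,a^n)_{n\le N}$ by Lemma 1 and pull the arms $a^n$.
> 3. For each user with $S^n\neq\emptyset$:
>    - Put $\theta_i=\eta/(|S^n|\,q^n(i))$ for $i\in S^n$, and $\theta=\max_{i\in S^n}\theta_i$.
>    - Apply the rule to $(r_{i,t})_{i\in S^n}$, $\theta$, $a^n$ and $g_t^n$, obtaining $(X_i)_{i\in S^n}$.
>    - Put $Y_t^n(i)=X_i^{\theta_i/\theta}$ for $i\in S^n$.
> 4. Set every other $Y_t^n(i)$ to $1$. Multiply each $W^n(\pi)$ by $Y_t^n(\pi_t^n)$.

By Lemma 1(b), step 3 uses only observed reward vectors, and $|S^n|\le k$.

### 4.3 Theoretical Results

**Theorem 1.** Let $\delta\in(0,1]$, $H=\ln(3N|\Pi|/\delta)$ and $\varepsilon=\sqrt H\,\varepsilon_T$. Run Algorithm 1 with a $(\psi,d)$-rule and $\eta=Q^{-1}\sqrt{Hk/(dKT)}$. In every environment, with probability at least $1-\delta$,

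$$R_\Pi(T)\le Q\,NT\,\big(\psi+6\varepsilon\sqrt d\big).$$

With the rule of Lemma 2, this is at most $19\,Q\,NT\,(\varepsilon+\Psi_k(\varepsilon))$.

The proof is in Appendix C.3. Together with Proposition 1, it gives our main result.

**Theorem 2 (Minimax regret).** There is a universal constant $C$ such that for every class satisfying Assumption 1 and all $N$, $K\ge2$ and $T$,

$$\frac1{144}\ \le\ \frac{R^*(T)}{NT\min\{1,\ \varepsilon_T+\Psi_k(\varepsilon_T)\}}\ \le\ C\Lambda^{7/2}.$$

*Proof.* The lower bound is Proposition 1. For the upper bound, let $\Pi$ consist of the $K$ constant policies and take $\delta=1/(NT)$. Then $1\le H=O(\Lambda)$, and (2) gives $\varepsilon+\Psi_k(\varepsilon)\le\sqrt H(\varepsilon_T+\Psi_k(\varepsilon_T))$. Always $R(T)\le NT$, so the failure event contributes at most $1\le NT\varepsilon_T$ to the expectation. ∎

**Remark 1 (Changing best arms).** Let each user be compared with any arm sequence having at most $s\le T$ constant segments. Then $|\Pi|\le(KT)^s$, and Theorem 1 gives the same rate with $\sqrt s\,\varepsilon_T$ in place of $\varepsilon_T$. Concatenating $s$ independent copies of the construction in Appendix B, each of length $\lfloor T/s\rfloor$, shows that this is also tight up to logarithms.

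**Remark 2 (Menus).** Algorithm 1 pulls only arms named by policies, so it accommodates the changing arm sets of Cao et al. Their best-available-arm benchmark is covered by taking $\Pi$ to be the $K!$ rankings. This raises $H$ by $O(K\log K)$. We do not claim optimality for that benchmark.

## 5 A Special Case with Linear Preference

Take the feedback model of Cao et al.: $\mathcal Z=[0,1]^D$ and $g_t^n=\langle c_t^n,r_{a_t^n,t}\rangle$, where $c_t^n\ge0$ and $\|c_t^n\|_1\le1$. Both $c_t^n$ and $r_{i,t}$ may now be adversarial.

Here the rule has a closed form. Let $\Gamma$ be the orthogonal projector onto the column space of the matrix with rows $(1,z_j^\top)$. Put

$$\xi_j=m\,\Gamma_{ja}(1-g),\qquad s_j=4m\,\Gamma_{jj},$$

$$X_j=\begin{cases}\big(1+\max\{\theta\xi_j,-\tfrac14\}-\theta^2s_j\big)^{-1}&\text{if }\theta\le1\text{ and }\theta^2s_j\le\frac14,\\[2pt] 1&\text{otherwise.}\end{cases}\tag{5}$$

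**Theorem 3.** With rule (5) and the $K$ constant policies, Algorithm 1 uses $\mathrm{poly}(N,K,D,\log T)$ real-arithmetic operations per round. With probability at least $1-\delta$,

$$R(T)=O\Big(\Lambda^3\sqrt{\min\{D,N,K\}\,(N+K)\,NT\,\ln(3NK/\delta)}\Big).$$

Conversely, every learner has expected regret

$$\Omega\Big(\min\Big\{NT,\ \sqrt{\min\{D,N,K\}(N+K)NT}\Big\}\Big)$$

in some i.i.d. environment with noiseless ratings $g_t^n=\langle c_t^n,r_{a_t^n,t}\rangle$.

The proof is in Appendix D.1.

**Remark 3.** The stochastic model of Cao et al. with all arms available is a special case, and their expected regret is at most $\mathbb ER(T)$. So Theorem 3 also improves their bound under their own assumptions. For $N\ge K$, it replaces $N\,\mathrm{poly}(D)\sqrt{KT}$ by $\tilde O(N\sqrt{DT})$, with no burn-in term. Our lower bound uses dependence between preferences and rewards, which their model excludes.

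## 6 Analysis of Nonlinear Preferences

Theorem 2 reduces a regret analysis to computing a width. Appendix D.2 proves the following.

**Proposition 2.** Let $0<\varepsilon\le1$.

1. Let $d_{\mathcal F}\le\infty$ be the dimension of $\operatorname{span}\{f-f':f,f'\in\mathcal F\}$. Then $\Psi_k(\varepsilon)\le\varepsilon\sqrt{\min\{d_{\mathcal F},k\}}$, with equality for all sufficiently small $\varepsilon$.
2. For all coordinatewise nondecreasing utilities on $[0,1]^D$ with $D\ge2$, we have $\Psi_k(\varepsilon)=\min\{1,\varepsilon\sqrt k\}$.
3. For nondecreasing utilities that are 1-Lipschitz in $\|\cdot\|_\infty$, we have $\Psi_k(\varepsilon)=\Theta_D(\min\{\varepsilon\sqrt k,\ \varepsilon^{2/(D+2)}\})$.
4. For the Chebyshev utilities $\min\{c_1z_1,c_2z_2\}$ with $c,z\in[0,1]^2$, we have $\Psi_k(\varepsilon)=\Omega(\min\{\varepsilon\sqrt k,\ \varepsilon^{4/5}\})$.

Parts 2 and 3 give the last two rows of the table. Part 2 shows that knowing only that users respect the Pareto order gives no worst-case advantage over separate bandits.

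Part 1 shows that, over long horizons, the regret depends on the linear dimension of the class and not on its number of parameters. The Chebyshev family illustrates the difference. It has two parameters, yet it forces regret $\Omega(T^{3/5})$ per user when $N=K\ge T^{1/5}$. Linear preferences over the same two objectives cost $\tilde O(\sqrt T)$.

## 7 Conclusion

We determined the minimax regret of customization with hidden preferences for every nontrivial utility class, up to logarithmic factors and without distributional assumptions. The class enters through its width, and the population enters through $\min\{N,K\}$.

The exact logarithmic factors remain open. We bound the running time only for linear preferences. The lower bounds use the fact that a round's arms are chosen simultaneously, and the bound for general classes uses noisy ratings.

## Appendix A. Related Work

**Multi-objective and multi-user bandits.** The feedback model comes from Cao et al. (2025). Their follow-up (2026) adds conversational queries and keeps linearity, stationarity and independence. Xu and Klabjan (2023) and Guan and Xu (2026) study adversarial reward vectors under Pareto regret, with no hidden users. Jedra et al. (2024) and Lu and Zhang (2026) share information among users through a fixed low-rank or clustered matrix of mean ratings. Our model has no such fixed matrix.

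**Limited advice.** Seldin et al. (2014) and Kale (2014) study one learner who may consult $k$ of $K$ experts for free in each round. With $D$ underlying actions and bandit feedback, Kale obtains $\tilde\Theta(\sqrt{\min\{D,k\}KT/k})$. Our linear rate per user has this form, and our lower bounds follow the hidden-expert pattern of those papers. Our model has no free consultations: every observation is a recommendation charged to another user's regret. Lemma 1 shows that this restriction costs only logarithmic factors. We also treat arbitrary utility classes.

**Complexity measures.** Comparing a trace with a Frobenius norm is the key step in Russo and Van Roy's (2016) analysis of Thompson sampling. Our width is a scale-sensitive version of their information ratio and of Zhang's (2022) decoupling coefficient. Foster et al. (2022) showed that convex hulls govern adversarial decision making. Their general bounds leave a gap involving the logarithm of the number of decisions, which here is $N\log K$.

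**Techniques.** The outer loop is exponential weighting over policies (Auer et al. 2002). Condition (3) is modeled on implicit exploration (Neu 2015). Choosing an estimator by optimization follows Lattimore and Szepesvári (2020) and Foster et al. (2022). The likelihood ratios in Lemma 2 adapt the Le Cam–Birgé tests, in the form used by Juditsky and Nemirovski (2009).

## Appendix B. Proof of Proposition 1

We use a standard consequence of Pinsker's and Jensen's inequalities. Let $P_0,\dots,P_K$ be laws of a transcript, and let $x_1,\dots,x_K\ge0$ be functions of the transcript with sum $1$. Then

$$\frac1K\sum_{i=1}^K\mathrm{KL}(P_0\|P_i)\le\frac18\quad\Longrightarrow\quad\frac1K\sum_{i=1}^K\mathbb E_i\,x_i\le\frac1K+\frac14\le\frac34 .\tag{6}$$

**Step 1 (Learning the arms).** Take $f,z,z'$ from Assumption 1, and let $\beta=\min\{1,\varepsilon_T\}/6$. All users have utility $f$, and ratings are noiseless.

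Under $P_0$, each $r_{j,t}$ independently equals $z$ or $z'$ with probability $1/2$. Under $P_i$, arm $i$ instead yields $z$ with probability $1/2+\beta$. At most $k$ arms are observed per round, and $\mathrm{kl}(\frac12,\frac12+\beta)\le4\beta^2$. By the chain rule, the average divergence is at most $4\beta^2kT/K\le1/9$.

Apply (6) with $x_i$ the fraction of all pulls made on arm $i$. Under $P_i$, each pull of another arm loses at least $\beta/2$ in expectation. Hence

$$R^*(T)\ge NT\min\{1,\varepsilon_T\}/48.\tag{7}$$

**Step 2 (An environment for learning the preferences).** Fix a difference matrix $M$ of order $m\le k$ with $\rho:=\|M\|_F/m\le\varepsilon_T/12$. Put $\bar f=\frac1m\sum_{j=1}^m f_j$ and $\bar M_{jl}=f_j(z_l)-\bar f(z_l)$. The matrix $\bar M$ is $M$ with its columns centered. Therefore

$$\|\bar M\|_F\le m\rho,\qquad \gamma:=\frac{\operatorname{tr}\bar M}{m}=\frac{\operatorname{tr}M}m-\frac1{m^2}\sum_{j,l}M_{jl}\ \ge\ \frac{\operatorname{tr}M}{m}-\rho .$$

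Give each user an independent, uniformly random hidden arm $I_n$. In every round, using fresh independent randomness:

- Draw a uniform label $J_i\in[m]$ for each arm, and set $r_{i,t}=z_{J_i}$.
- Draw $f_t^n\in\mathcal F$ with mean $f_{J_{I_n}}$.
- Let user $n$'s rating take values in $\{-1,2\}$, with the required mean.

Two such ratings with means $x,y\in[0,1]$ have divergence at most $(x-y)^2/2$. We use only the weaker bound

$$\mathrm{KL}\le6(x-y)^2.\tag{8}$$

For user $n$, arm $I_n$ has expected utility $\frac1m\sum_jf_j(z_j)$, and every other arm has expected utility $\frac1m\sum_l\bar f(z_l)$. Arms are chosen before any current label is seen. So each round with $a_t^n\ne I_n$ costs exactly $\gamma$ in expectation.

**Step 3 (Information about one hidden arm).** Fix $n$ and condition on the hidden arms of the other users. Let $O_t$ consist of those hidden arms and the arms pulled in round $t$, so $|O_t|\le2k$. Add the labels of $O_t$ to the transcript.

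Let $P_i$ be the law of the transcript when $I_n=i$. Let $P_0$ be its law when user $n$'s utility is instead drawn independently with mean $\bar f$.

Given the history and the round's pulls, the labels on $O_t$ and the other users' ratings have the same law under $P_0$ and $P_i$. Only user $n$'s rating contributes to the divergence, and there are three cases.

- If $i\notin O_t$, then $J_i$ is independent of everything else observed. The rating has mean $\bar f(r_{a_t^n,t})$ under both laws, and the contribution is $0$.
- If $i\in O_t\setminus\{a_t^n\}$, then $J_i$ and $J_{a_t^n}$ are independent and uniform. By (8), the contribution is at most $6\|\bar M\|_F^2/m^2\le6\rho^2$.
- If $i=a_t^n$, the contribution is at most $\frac6m\sum_j\bar M_{jj}^2\le6m\rho^2$.

Summing over $i$ and $t$ gives

$$\frac1K\sum_i\mathrm{KL}(P_0\|P_i)\le\frac{6\rho^2T(2k+m)}{K}\le\frac{18\rho^2}{\varepsilon_T^2}\le\frac18 .$$

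By (6), user $n$ misses $I_n$ in at least $T/4$ rounds in expectation. Summing over users,

$$R^*(T)\ge\frac{NT}{4}\Big(\frac{\operatorname{tr}M}{m}-\rho\Big).\tag{9}$$

If the right side is negative, (9) already follows from (7).

**Step 4 (Combining the bounds).** Take the supremum over $M$ and use (2) to get $R^*(T)\ge NT(\Psi_k(\varepsilon_T)-\varepsilon_T)/48$. If $\varepsilon_T\le1$, adding twice (7) proves the claim. If $\varepsilon_T>1$, then (7) suffices. Given the hidden arms, both environments are i.i.d. across rounds. ∎

## Appendix C. Analyses for Section 4

### C.1 Proof of Lemma 1

View the heavy pairs as edges of a bipartite graph between users and arms.

**Step 1 (Partition into classes).** The *level* of an edge $(n,i)$ is the power of two $w$ with $w\le p^n(i)<2w$. There are at most $\Lambda$ levels, and we treat each separately.

For $\Delta=2^{\lceil\log_2K\rceil},\dots,2,1$, repeat the following while some user has more than $\Delta/2$ remaining edges of level $w$.

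- Let $U$ be the set of such users, and let $E$ be their remaining edges of level $w$.
- Put $\tau=|E|/(2K)$.
- Form a class from the edges of $E$ whose arm has degree at least $\tau$ in $E$, and remove those edges.

While $\Delta$ is being processed, every user has at most $\Delta$ remaining edges of this level. Each repetition leaves fewer than $K\tau=|E|/2$ edges of $E$, and the next $E$ is a subset of those. Since $\Delta/2<|E|\le N\Delta$, there are at most $\Lambda$ repetitions. All heavy edges are therefore partitioned into at most $L:=\Lambda^3$ classes.

For a class, put $h=\min\{\lceil\tau\rceil,\Delta\}$. Within the class, every user has degree at most $\Delta$, and every incident arm has degree at least $h$. Moreover,

$$w\Delta\le2,\qquad \frac{|U|\Delta}{h}\le\max\{N,4K\}.\tag{10}$$

The first inequality holds because some user has more than $\Delta/2$ edges of probability at least $w$. The second holds because $|U|\le N$ and $|U|\Delta<2|E|=4K\tau$.

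**Step 2 (Sampling).** Activate at most one class, choosing each with probability $w\Delta/(2L)$. By (10), these probabilities sum to at most one. Below, neighbors are taken within the active class.

If $h=1$, each user pulls each of her neighbors with probability $1/\Delta$, these choices being mutually exclusive. The pulled arm forms her singleton panel.

If $h\ge2$, each incident arm designates $h$ of its neighbors in a fixed way. Independently across users, a user *scouts* at most one arm, choosing each arm that designated her with probability $1/(2\Delta)$. A scout pulls that arm and has an empty panel.

For a user $n$ who is not a scout, let $O$ be the set of her neighbors that are scouted. Let $V\ge|O|$ be the number of users scouting them. If $1\le V\le h$, then with probability $|O|/h$ she takes $S^n=O$ and pulls a uniform arm of $O$.

All remaining users are *idle* and have empty panels. Their arms are chosen in Step 4. Property (b) and the first part of (c) hold by construction.

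**Step 3 (Coverage).** Condition on the activation of a class with $h\ge2$, and fix one of its edges $(n,i)$. User $n$ is not a scout with probability at least $1/2$. Condition on this event too, which does not affect the other scouts.

Let $h'\in\{h-1,h\}$ count the users other than $n$ designated by $i$, and put $x=h'/(2\Delta)$. Then $h/(4\Delta)\le x\le h/(2\Delta)\le1/2$, and

$$x\ \ge\ \mathbb P(i\in O)\ \ge\ 1-e^{-x}\ \ge\ 3x/4 .$$

Also $\mathbb EV\le\Delta\cdot h/(2\Delta)=h/2$. If a given user scouts $i$ and $V>h$, then the other users contribute at least $h$ to $V$. Independence, Markov's inequality and a union bound give $\mathbb P(i\in O,\ V>h)\le x/2$. Hence

$$x/4\le\mathbb P(i\in O,\ V\le h)\le x .$$

On this event, user $n$ pulls $i$ through a panel with probability $1/h$. Given only the activation, she therefore pulls $i$ through a panel with probability between $1/(32\Delta)$ and $1/(2\Delta)$. Including scouting, she pulls it with probability at most $1/\Delta$. For $h=1$, the panel probability and the total probability both equal $1/\Delta$.

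In either case,

$$q^n(i)\ge\frac{w\Delta}{2L}\cdot\frac1{32\Delta}=\frac{w}{64L}\ge\frac{p^n(i)}{Q},$$

which proves (c).

**Step 4 (Exact marginals).** Let $u^n(i)$ be the probability that $n$ pulls $i$ without being idle. Each heavy edge belongs to one class, so $u^n(i)\le w/(2L)\le p^n(i)/2$. For other pairs, $u^n(i)=0$.

Let an idle user pull $i$ with probability $(p^n(i)-u^n(i))/(1-\sum_ju^n(j))$. This gives (a).

**Step 5 (Variance).** Given an active class, only users in $U$ have nonempty panels. Each satisfies $\mathbb E[\mathbf 1\{S^n\ne\emptyset\}/|S^n|]\le1/h$. This is trivial for $h=1$, and otherwise follows from the acceptance probability $|O|/h$. By (10), the left side of (d) is at most

$$\sum_{\text{classes}}\frac{w\Delta}{2L}\cdot\frac{|U|}{hw}\le\frac{\max\{N,4K\}}2\le\frac{2NK}{k}.$$

**Computation.** The only nonimmediate quantity is

$$\mathbb P(i\in O,\ V\le h)=\mathbb P(V\le h)-\mathbb P(i\notin O)\,\mathbb P(V\le h\mid i\notin O).$$

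With or without conditioning on $i\notin O$, the variable $V$ is a sum of independent Bernoulli variables with known parameters. Dynamic programming computes both of its distributions. ∎

### C.2 Proof of Lemma 2

Let $\theta\le1$. Let $\mathcal V\subseteq[0,1]^m$ be the closure of $\{(f(z_1),\dots,f(z_m)):f\in\operatorname{conv}\mathcal F\}$. It is compact and convex.

Draw a bit $b$ with mean $(1+g)/3$. If the true utility has value vector $v$, then the pair $(a,b)$ has law

$$P_v(l,1)=\frac{1+v_l}{3m},\qquad P_v(l,0)=\frac{2-v_l}{3m}.$$

These probabilities are positive and affine in $v$. Define

$$B(v,v')=\sum_{o}\sqrt{P_v(o)P_{v'}(o)},\qquad A_j(v)=1+\theta(1-v_j).$$

Choose $(v^0,\dots,v^m)\in\mathcal V^{m+1}$ maximizing the smooth function

$$G=\frac1m\sum_{j=1}^m\left[\frac{B(v^0,v^j)^2}{A_j(v^j)}+\theta(1-v_j^0)\right].$$

Write $G^*$ for the maximum, $P_j=P_{v^j}$, $B_j=B(v^0,v^j)$ and $A_j=A_j(v^j)$. The rule is

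$$X_j=\frac{B_j}{A_j}\sqrt{\frac{P_j(a,b)}{P_0(a,b)}}.$$

**Step 1 (Optimism).** Move $v^j$ along the segment toward any $v\in\mathcal V$. The derivative of $B_j$ is $\frac12(\mathbb E_v\sqrt{P_0/P_j}-B_j)$, and that of $A_j$ is $A_j(v)-A_j$. So the derivative of $B_j^2/A_j$ is

$$\frac{B_j^2}{A_j^2}\big(\mathbb E_v[1/X_j]-A_j(v)\big).$$

It is nonpositive at a maximizer, which proves (3).

**Step 2 (Average growth).** Move $v^0$ toward $v$ instead. The derivative of $G$ is

$$\frac1m\sum_j\Big[\mathbb E_vX_j-\frac{B_j^2}{A_j}+\theta(v_j^0-v_j)\Big]\le0 .$$

Rearranging gives

$$\frac1m\sum_j\big[\mathbb E_vX_j+\theta(1-v_j)\big]\le G^*.\tag{11}$$

**Step 3 (The maximum).** Put $M_{jl}=v_l^j-v_l^0$ and $\rho=\|M\|_F/m$. For $p,p'\in[0,1]$ we have $\sqrt{pp'}+\sqrt{(1-p)(1-p')}\le1-(p-p')^2/2$. Therefore

$$B_j^2\le B_j\le1-\frac1{18m}\sum_lM_{jl}^2 .$$

Using $A_j\le2$ and $1/A_j\le1-\theta(1-v_j^j)+\theta^2$, we obtain

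$$G^*\le1+\theta^2+\theta\,\frac{\operatorname{tr}M}m-\frac{\rho^2}{36}.$$

The matrix $M$ is a limit of difference matrices, so (2) gives $\operatorname{tr}M/m\le\psi+\psi\rho/\varepsilon$. Finally, $\theta\psi\rho/\varepsilon-\rho^2/36\le9\theta^2\psi^2/\varepsilon^2$. Thus $G^*\le1+\theta\psi+\theta^2d$, and (11) gives (4). ∎

### C.3 Proof of Theorem 1

Write $\ell_t^n(i)=1-f_t^n(r_{i,t})$. Let $\mathbb E_t$ denote expectation given the past, the policies' advice and the environment's choices in round $t$.

In Steps 1 and 2, fix $n$ and $t$ and omit them. Put $\lambda_i=\theta_i/\theta\in(0,1]$. We use $y^{\lambda}\le1+\lambda(y-1)$ for $y>0$ and $\lambda\in[0,1]$.

By Lemma 1(b), $q(i)=\mathbb E_t[\mathbf 1\{i\in S\}/|S|]$. Hence every heavy arm satisfies

$$\mathbb E_t[\mathbf 1\{i\in S\}\,\theta_i]=\eta.\tag{12}$$

The reward vectors are fixed before the learner randomizes. So, given a nonempty $S$, inequalities (3) and (4) apply.

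**Step 1 (One arm).** For $i\in S$, inequality (3) gives $\mathbb E_t[X_i^{-\lambda_i}\mid S]\le1+\theta_i\ell(i)$. By (12),

$$\mathbb E_t[1/Y(i)]\le1+\eta\ell(i).\tag{13}$$

This also holds for arms that are not heavy, since they have $Y(i)=1$.

**Step 2 (Total weight).** The user's total weight is multiplied by $Z=\sum_ip(i)Y(i)$. For $i\in S$, put

$$\sigma_i=\mathbb E_t[X_i\mid S]-1+\theta\ell(i).$$

Jensen's inequality and (3) give $\mathbb E_t[X_i\mid S]\ge1/(1+\theta\ell(i))\ge1-\theta\ell(i)$, so $\sigma_i\ge0$. By (4), $\sum_{i\in S}\sigma_i\le|S|\theta(\psi+\theta d)$. By Lemma 1(c),

$$p(i)\lambda_i\le\frac{\eta Q}{|S|\theta},\qquad \theta\le\frac{\eta Q}{|S|\min_{i\in S}p(i)}.$$

For nonempty $S$, it follows that

$$\begin{aligned}\mathbb E_t[Z-1\mid S]&\le\sum_{i\in S}p(i)\lambda_i\big(\sigma_i-\theta\ell(i)\big)\\&\le\eta Q\psi+\frac{\eta^2Q^2d}{|S|\min_{i\in S}p(i)}-\sum_{i\in S}p(i)\theta_i\ell(i).\end{aligned}$$

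For empty $S$, we have $Z=1$. Average over $S$ using (12), and note that arms that are not heavy have total mass at most $1/T$. Restoring the indices,

$$\mathbb E_tZ_t^n\le1-\eta\langle p_t^n,\ell_t^n\rangle+\eta e_t^n,\qquad e_t^n=Q\psi+\frac1T+\eta Q^2d\,\omega_t^n.\tag{14}$$

Here $\omega_t^n$ is the $n$th term in Lemma 1(d), so $\sum_n\omega_t^n\le2NK/k$.

**Step 3 (Concentration).** By (13), (14) and $1+x\le e^x$, the products

$$\prod_{u\le t}\frac{\exp(-\eta\ell_u^n(\pi_u^n))}{Y_u^n(\pi_u^n)}\qquad\text{and}\qquad\prod_{u\le t}Z_u^n\exp\big(\eta\langle p_u^n,\ell_u^n\rangle-\eta e_u^n\big)$$

are nonnegative supermartingales starting at $1$. By Markov's inequality and a union bound, with probability at least $1-2\delta/3$, both are at most $e^H$ at time $T$ for every $n$ and $\pi$.

A policy's weight never exceeds the total weight, so $\prod_tY_t^n(\pi_t^n)\le|\Pi|\prod_tZ_t^n$. Combining these three inequalities gives

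$$\sum_t\big(\langle p_t^n,\ell_t^n\rangle-\ell_t^n(\pi_t^n)\big)\le\frac{3H}{\eta}+\sum_te_t^n\qquad\text{for all }n,\pi.$$

By Lemma 1(a), the variables $\sum_n(\ell_t^n(a_t^n)-\langle p_t^n,\ell_t^n\rangle)$ are martingale differences, each with conditional range of length $N$. By the Azuma–Hoeffding inequality, their sum is at most $N\sqrt{TH}$ with probability at least $1-\delta/3$.

**Step 4 (Final regret).** On the intersection of these events,

$$R_\Pi(T)\le QNT\psi+\frac{3NH}{\eta}+2\eta Q^2d\,\frac{NKT}{k}+N+N\sqrt{TH}.$$

With the stated $\eta$, the second and third terms sum to $5QNT\varepsilon\sqrt d$. The last two sum to at most $2NT\varepsilon\le QNT\varepsilon\sqrt d$. This proves the first bound. For the rule of Lemma 2 we have $\varepsilon\sqrt d\le\varepsilon+3\psi$, which proves the second. ∎

## Appendix D. Analyses for Sections 5 and 6

### D.1 Proof of Theorem 3

**Upper bound.** We show that (5) is a $(0,\,24\min\{D+1,k\})$-rule. Theorem 1 then gives the regret bound, and Lemma 1 gives the running time.

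Let $\theta\le1$. The vector $(\ell_1,\dots,\ell_m)$ lies in the range of $\Gamma$, and $(1-g)^2\le4$. Therefore

$$\mathbb E\xi_j=\ell_j,\qquad \mathbb E\xi_j^2\le4m\sum_l\Gamma_{jl}^2=s_j,\qquad \frac1m\sum_js_j=4\operatorname{tr}\Gamma\le4\min\{D+1,k\}.$$

Suppose first that $\theta^2s_j\le1/4$. Put $u=\max\{\theta\xi_j,-\frac14\}-\theta^2s_j\ge-\frac12$, so $X_j=1/(1+u)$. Since $y\le\max\{y,-\frac14\}\le y+y^2$ for all real $y$,

$$\theta\ell_j-\theta^2s_j\le\mathbb Eu\le\theta\ell_j .$$

The upper inequality is (3). Also $\mathbb Eu^2\le2\theta^2s_j+2\theta^4s_j^2\le\frac52\theta^2s_j$. Using $1/(1+u)\le1-u+2u^2$, we get

$$\mathbb EX_j-1+\theta\ell_j\le6\theta^2s_j.\tag{15}$$

If $\theta^2s_j>1/4$, then $X_j=1$. Inequality (3) is immediate, and (15) holds because $\theta\ell_j\le1<6\theta^2s_j$. Averaging (15) over $j$ proves (4).

**Lower bound.** Let $D'=\min\{D,k\}$. The claimed rate is, up to constants, $NT\min\{1,\varepsilon_T\sqrt{D'}\}$. Step 1 of Appendix B uses noiseless ratings and handles $D'\le3$.

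Otherwise, let $b\ge4$ be the largest power of two at most $D'$, and put $m=b-1$. Let $x_1,\dots,x_m\in\{-1,1\}^b$ be the nonconstant rows of the Sylvester–Hadamard matrix. On the first $b$ objectives, define

$$z_j=\frac{\mathbf 1+x_j}{2},\qquad c_0=\frac{\mathbf 1}{b},\qquad c_j=\frac{\mathbf 1+2\beta x_j}{b},\qquad \beta=\min\Big\{\frac14,\frac{\varepsilon_T\sqrt m}{12}\Big\}.$$

Each $c_j$ is a probability vector, and $\langle c_j,z_l\rangle=\frac12+\beta\mathbf 1\{j=l\}$. Thus $M=\beta I$ and $\rho=\beta/\sqrt m\le\varepsilon_T/12$.

Run Steps 2 and 3 of Appendix B, realizing $c_j$ as a random standard basis vector with mean $c_j$. The noiseless rating is then Bernoulli with mean in $[1/2,3/4]$, so (8) still holds. Inequality (9) gives regret at least $NT\beta(1-1/\sqrt3)/4$. Since $m\ge D'/2$, the claim follows. ∎

### D.2 Proof of Proposition 2

All lower bounds use one consequence of scaling:

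$$\beta I\text{ is a difference matrix of order }m\le k\quad\Longrightarrow\quad\Psi_k(\varepsilon)\ge\min\{\beta,\varepsilon\sqrt m\}.\tag{16}$$

**Part 1.** A difference matrix of order at most $k$ has rank at most $\min\{d_{\mathcal F},k\}$, and $\operatorname{tr}M\le\sqrt{\operatorname{rank}M}\,\|M\|_F$. This proves the upper bound, and equality when $d_{\mathcal F}=0$.

Otherwise, let $m=\min\{d_{\mathcal F},k\}$. Choose $m$ points whose evaluation map sends the span of the differences onto $\mathbb R^m$. The image of $\operatorname{conv}\mathcal F$ then has an interior point. Take $f_0$ mapping to that point, and $f_j$ mapping to its shift by $\beta e_j$, for some small $\beta>0$. Now (16) gives equality whenever $\varepsilon\le\beta/\sqrt m$.

**Part 2.** Take $k$ pairwise incomparable points, $f_0=0$, and $f_j(z)=\mathbf 1\{z\ge z_j\text{ coordinatewise}\}$. Then $M=I$, so (16) applies. The upper bound follows from Part 1 and $\Psi_k\le1$.

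**Part 3.** Split the cube into $q^D$ cells of side $1/q$, where $q=\lceil\varepsilon^{-2/(D+2)}\rceil$. Each $f_j-f_0$ is 2-Lipschitz. So $M_{jj}$ is at most $2/q$ plus the average of $M_{jl}$ over the points $z_l$ in the cell of $z_j$. The squared averaging weights sum to the number of occupied cells. By Cauchy–Schwarz,

$$\frac{\operatorname{tr}M}{m}\le\frac2q+q^{D/2}\,\frac{\|M\|_F}{m}.$$

Together with Part 1, this gives the upper bound.

For the lower bound, take $m=\min\{k,q^D\}$ cell centers and set

$$f_0(z)=\frac{\langle\mathbf 1,z\rangle}{2D},\qquad f_j(z)=f_0(z)+\frac1{2D}\Big(\frac1q-\|z-z_j\|_\infty\Big)_+ .$$

These functions are nondecreasing, 1-Lipschitz and $[0,1]$-valued. They give $M=I/(2Dq)$, and (16) applies.

**Part 4.** Let $m=\min\{k,\lceil\varepsilon^{-2/5}\rceil\}$ and $y_j=j/(m+1)$ for $0\le j\le m+1$. Let $\phi_j$ be the Chebyshev utility with $c=(1,y_j)$. Take the points $(y_l,1)$ for $1\le l\le m$, and put

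$$f_0=\frac1{m+2}\sum_{j=0}^{m+1}\phi_j,\qquad f_j=f_0+\frac{2\phi_j-\phi_{j-1}-\phi_{j+1}}{m+2}.$$

All of these are convex combinations of the $\phi_j$. Since $\phi_j(y_l,1)=\min\{y_l,y_j\}$, we get $M=I/((m+1)(m+2))$. Applying (16) completes the proof. ∎
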